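# Strong Convergence of a Proximal Point Algorithm for a Finite Family of Maximal Monotone Operators That Need Not Have a Common Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the anchored cyclic proximal point algorithm for $k$ maximal monotone operators in a real Hilbert space, without assuming a common zero. We treat balanced parameters. These include all schedules in which the steps of each sweep share their parameters and these converge, the resolvent parameter to a positive finite limit. The limiting parameters define a set of generalized solutions, which equals the common zero set whenever that set is nonempty. Suppose that the anchor weights have infinite sum, are negligible relative to the relaxation weights, and dominate both the errors and the relaxation-weighted *squared* deviations of the parameters from their limits. Then the iterates are bounded exactly when a generalized solution exists, and in that case they converge strongly to the one nearest the anchor. For $k\ge3$ and balanced parameters with nonsummable anchor weights, the two comparison conditions on the parameters are also necessary for convergence to a solution in every solvable problem, already in $\mathbb R^3$.

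2010 *Mathematics Subject Classification.* 47H05, 47H09, 47J25, 90C25.

*Key words and phrases.* Maximal monotone operator, Proximal point algorithm, Resolvent operator, Inconsistent problem, Strong convergence.

## 1. Introduction

Let $A_1,\dots,A_k$ be maximal monotone operators on a real Hilbert space $H$, and consider the problem

$$\text{find } x\in F:=\bigcap_{j=1}^kA_j^{-1}(0).\tag{1.1}$$

For normal cones of closed convex sets this is the feasibility problem, whose solution by successive projections goes back to von Neumann and Bregman [6]. Boikanyo and Moroşanu [5] for $k=2$, and Tahernia, Moradi and Jafari [16] for general $k$, studied the following algorithm. Given $u,x_0\in H$, put $x_{n,0}=x_n$ and

$$x_{n,j}=\alpha_{n,j}u+\delta_{n,j}x_{n,j-1}+\gamma_{n,j}J^{A_j}_{\beta_{n,j}}x_{n,j-1}+e_{n,j}\quad(1\le j\le k),\qquad x_{n+1}=x_{n,k}.\tag{1.2}$$

Here $J^A_\beta=(I+\beta A)^{-1}$, the weights $\alpha_{n,j},\delta_{n,j},\gamma_{n,j}$ have sum one, and the $e_{n,j}$ are errors. We call the $k$ steps with the same $n$ a *sweep*. Theorems 3.2 and 3.3 of [16] give strong convergence to $P_Fu$ when $F\neq\emptyset$, the errors are summable, and

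$$\alpha_{n,j}\to0,\qquad\sum_{n,j}\alpha_{n,j}=\infty,\qquad\inf_{n,j}\beta_{n,j}>0,\qquad\inf_{n,j}\gamma_{n,j}>0.\tag{1.3}$$

The one-operator theorem of Wang and Cui [17] and the quantitative results of Dinis and Pinto [11] also assume that (1.1) is solvable.

For $F=\emptyset$, the closest results that we know concern other schedules or other algorithms; see the survey [7]. With constant parameters and no anchor, the iterates converge weakly to a cycle when one exists [3, 12]. Theorems on Halpern's iteration, such as [18], give strong convergence when applied to the fixed composition. Combettes [8] obtained the nearest least squares solution by anchored *simultaneous* projections. De Pierro [10] conjectured that unanchored cyclic projections with vanishing relaxation converge to a least squares solution. This holds under additional hypotheses for the limit cycles [1], but Cominetti, Roshchina and Williamson [9] showed that it fails in general.

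In this paper we remove the hypothesis $F\ne\emptyset$ for variable parameters and determine the condition that takes its place. For nonnegative sequences, write $a_n\prec b_n$ if for every $\varepsilon>0$ there is $N$ such that

$$\sum_{i=m}^na_i\le\varepsilon\Big(1+\sum_{i=m}^nb_i\Big)\qquad(n\ge m\ge N).\tag{1.4}$$

This holds, for example, if $a_n=o(b_n)$ or $\sum a_n<\infty$. To describe the results, suppose that there are no errors and that all steps of sweep $n$ use the same parameters $\alpha_n,\beta_n,\gamma_n$. Suppose also that $\sum\alpha_n=\infty$, $\beta_n\to\bar\beta\in(0,\infty)$ and $\gamma_n\to\bar\gamma\in[0,1]$. The condition is then

$$\gamma_n\big(|\beta_n-\bar\beta|^2+|\gamma_n-\bar\gamma|^2\big)\prec\alpha_n\prec\gamma_n.\tag{1.5}$$

Under (1.5), the sequence $(x_n)$ is bounded exactly when a generalized solution exists, and it then converges strongly (Theorem 3.4). Generalized solutions are cycles if $\bar\gamma>0$, and zeros of the sum of the Yosida approximations if $\bar\gamma=0$. For $k\ge3$, condition (1.5) is necessary for convergence to a solution in all solvable problems (Theorem 3.5). Under (1.3), for $k\ge3$ and operators with bounded domains, we characterize convergence for such schedules without presupposing that the parameters converge (Theorem 3.6).

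The squares in (1.5) are the main point. Treating the variation of the parameters as an additive error would require first powers. We instead compare the iterates with suitably shifted points. This device is borrowed from the analysis of random reshuffling for smooth convex sums by Mishchenko, Khaled and Richtárik [13]. Shifting operators to restore solvability is in the spirit of [4]. Our counterexamples use a drift along a segment of solutions, a mechanism that appears in [9].

## 2. Preliminaries

We write $P_K$ and $N_K$ for the metric projection onto a closed convex set $K$ and its normal cone, and we put $R^A_\beta=I-J^A_\beta$. Weak convergence is denoted by $\rightharpoonup$. The following known results will be used.

**Lemma 2.1** ([2, 20]). *Let $A$ be maximal monotone and $\beta,\beta'>0$.*

(a) *$R^A_\beta x=\beta v$ if and only if $v\in A(x-\beta v)$. Both $T=J^A_\beta$ and $T=R^A_\beta$ satisfy $\langle Tx-Ty,x-y\rangle\ge\|Tx-Ty\|^2$.*

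(b) *$\|J^A_\beta x-J^A_{\beta'}x\|\le|1-\beta'/\beta|\,\|R^A_\beta x\|$. If $\beta\le\beta'$, then $\|R^A_\beta x\|\le2\|R^A_{\beta'}x\|$.*

(c) *If $x_n\rightharpoonup x$ and $R^A_\beta x_n\to0$, then $0\in Ax$.*

(d) *If $Z=A^{-1}(0)\ne\emptyset$, then $J^A_\beta x\to P_Zx$ as $\beta\to\infty$.*

**Lemma 2.2** (Browder; see [2]). *A nonexpansive self-map of a nonempty bounded closed convex subset of $H$ has a fixed point.*

**Lemma 2.3** ([15]). *If $K$ is nonempty, closed and convex, and $T:K\to H$ is continuous and monotone, then $T+N_K$ is maximal monotone.*

**Lemma 2.4** (Baire; see [14]). *A pointwise limit $L$ of a sequence of continuous real functions on a nonempty complete metric space has a point of continuity. In particular, for $s<t$, the sets $\{L\le s\}$ and $\{L\ge t\}$ cannot both be dense.*

Some properties of $\prec$ follow directly from (1.4). The relation is transitive. It is preserved by sums and constant multiples on the left, and by summing both sides over consecutive finite blocks of indices. If $a_n\prec b_n$ and $(b_n)$ is bounded, then $a_n\to0$. If $a_n\prec b_n$ and $\sum a_n=\infty$, then $\sum b_n=\infty$.

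In Section 3 we first prove a convergence theorem for $F\neq\emptyset$ that tolerates large perturbations inside the resolvents. We then reduce the general problem to it and show that the resulting conditions are necessary.

## 3. Main Results

We begin with a variant of a lemma of Xu [19].

**Lemma 3.1.** *Let $s_n,a_n,L\ge0$ and $0\le b_n\le1$, with $\sum b_n=\infty$ and $a_n\prec b_n$. If $s_{n+1}\le(1-b_n)s_n+Lb_n+a_n$ for all large $n$, then $\limsup s_n\le L$.*

*Proof.* Fix $\varepsilon>0$ and a large $N$ as in (1.4). Put $t_N=0$ and $t_{n+1}=\max\{0,t_n+a_n-\varepsilon b_n\}$. Each $t_{n+1}$ is either zero or a sum $\sum_{i=m}^n(a_i-\varepsilon b_i)$ with $m\ge N$. Hence $0\le t_n\le\varepsilon$. Since $a_n\le\varepsilon b_n+t_{n+1}-t_n$,

$$s_{n+1}-t_{n+1}-L-\varepsilon\le(1-b_n)(s_n-t_n-L-\varepsilon).$$

Thus $\limsup s_n\le L+2\varepsilon$. □

In (1.2) we allow $\alpha_{n,j},\delta_{n,j}\ge0$ and require $\beta_{n,j},\gamma_{n,j}>0$. Put

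$$\alpha_n=\frac1k\sum_j\alpha_{n,j},\qquad\gamma_n=\frac1k\sum_j\gamma_{n,j},\qquad E_n=\sum_j\|e_{n,j}\|,$$

and assume $\alpha_n>0$. Note that $\prod_j(1-\alpha_{n,j})\le1-\alpha_n$. We use the following conditions.

- **(C1)** $\sum\alpha_n=\infty$ and $\alpha_n\prec\gamma_n$.
- **(C2)** There is $\kappa>0$ with $\beta_{n,j}\ge\kappa$ and $\gamma_{n,j}\ge\kappa\gamma_n$ for all $n,j$.
- **(C3)** $E_n\prec\alpha_n$.

They follow from (1.3) and summability of the errors. Hence the case $w_{n,j}=0$ of the next theorem contains Theorems 3.2 and 3.3 of [16].

**Theorem 3.2.** *Assume $F\ne\emptyset$ and (C1)–(C3). Let $w_{n,j}\in H$ satisfy $\gamma_n\sum_j\|w_{n,j}\|^2\prec\alpha_n$. Starting from any $z_0$, put $z_{n,0}=z_n$, $z_{n+1}=z_{n,k}$ and*

$$z_{n,j}=z_{n,j-1}+\alpha_{n,j}(u-z_{n,j-1})-\gamma_{n,j}R^{A_j}_{\beta_{n,j}}(z_{n,j-1}+w_{n,j})+e_{n,j}.\tag{3.1}$$

*Then $z_{n,j}\to P_Fu$ for every $j$.*

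*Proof.* After a translation we may assume $P_Fu=0$, so that $\langle u,z\rangle\le0$ on $F$. Put

$$\rho_{n,j}=R^{A_j}_{\beta_{n,j}}(z_{n,j-1}+w_{n,j}),\qquad\eta_n=E_n+\gamma_n\sum_j\|w_{n,j}\|^2.$$

Then $\eta_n\prec\alpha_n$, $\alpha_n\to0$ and $\sum\gamma_n=\infty$. We consider only $n$ so large that all $\alpha_{n,j}\le1/4$. The letter $C$ denotes constants independent of the indices.

Consider one step and drop the indices, writing $z=z_{n,j-1}$, $z^+=z_{n,j}$ and $y=(1-\alpha)z-\gamma\rho$. By Lemma 2.1(a), $\langle\rho,z+w\rangle\ge\|\rho\|^2$. Therefore

$$\begin{aligned}\|y\|^2&\le(1-\alpha)^2\|z\|^2-\gamma(2-2\alpha-\gamma)\|\rho\|^2+2\gamma\|\rho\|\|w\|\\&\le(1-\alpha)^2\|z\|^2-\tfrac14\gamma\|\rho\|^2+4\gamma\|w\|^2.\end{aligned}\tag{3.2}$$

Let $M=\max\{1,\|u\|\}$ and $t(z)=\max\{0,\|z\|-M\}$. Taking square roots in (3.2) gives $\|y\|\le(1-\alpha)(M+t(z))+3\gamma\|w\|^2$. Since $z^+=y+\alpha u+e$,

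$$t(z^+)\le(1-\alpha)t(z)+3\gamma\|w\|^2+\|e\|.$$

Hence $t(z_{n+1})\le(1-\alpha_n)t(z_n)+C\eta_n$. By Lemma 3.1, all $z_{n,j}$ lie in a fixed ball $B$. From (3.2) and $\|z^+\|^2\le\|y\|^2+2\langle\alpha u+e,z^+\rangle$ we now obtain

$$\|z_{n,j}\|^2\le(1-\alpha_{n,j})\|z_{n,j-1}\|^2-\tfrac14\gamma_{n,j}\|\rho_{n,j}\|^2+2\alpha_{n,j}\langle u,z_{n,j}\rangle+C\eta_n.\tag{3.3}$$

Split the indices into consecutive finite blocks $I_l$ with $1\le\sum_{n\in I_l}\gamma_n\le2$. Let $\zeta_l$ be the value of $z_n$ at the first index of $I_l$, and put

$$a_l=\sum_{n\in I_l}\alpha_n,\qquad b_l=\sum_{n\in I_l}\eta_n,\qquad\sigma_l=\sum_{n\in I_l}\sum_j\gamma_{n,j}\|\rho_{n,j}\|^2,\qquad\theta_l=a_l+b_l+\sigma_l.$$

Then $a_l\to0$, $\sum a_l=\infty$, $b_l\prec a_l$ and $b_l\to0$. Summing the increments in (3.1) and using the Cauchy–Schwarz inequality gives

$$\|z_{n,j}-\zeta_l\|^2\le C\big(a_l+b_l+\sqrt{\sigma_l}\big)^2\le C\theta_l\qquad(n\in I_l,\ 0\le j\le k).\tag{3.4}$$

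By Lemma 2.1(a),(b),

$$\|R^{A_j}_\kappa\zeta_l\|\le2\big(\|\rho_{n,j}\|+\|w_{n,j}\|+\|z_{n,j-1}-\zeta_l\|\big).$$

Square this, multiply by $\gamma_{n,j}$ and sum over $n\in I_l$. Since $\kappa\le\sum_{n\in I_l}\gamma_{n,j}\le2k$, we get

$$\max_j\|R^{A_j}_\kappa\zeta_l\|^2\le C\theta_l.\tag{3.5}$$

Fix $\varepsilon>0$. There is a constant $C_\varepsilon$ such that

$$\langle u,z\rangle\le\varepsilon+C_\varepsilon\max_j\|R^{A_j}_\kappa z\|^2\qquad(z\in B).$$

Otherwise weak compactness and Lemma 2.1(c) would give $z\in F$ with $\langle u,z\rangle\ge\varepsilon$. Enlarging $C_\varepsilon$ as needed, we deduce from (3.4) and (3.5) that, for $n\in I_l$,

$$\langle u,z_{n,j}\rangle\le2\varepsilon+C_\varepsilon\theta_l,\qquad\|z_{n,j-1}\|^2\ge\tfrac12\|\zeta_l\|^2-C\theta_l.$$

Summing (3.3) over the block gives

$$\|\zeta_{l+1}\|^2\le\big(1-\tfrac k2a_l\big)\|\zeta_l\|^2-\tfrac14\sigma_l+4k\varepsilon a_l+C_\varepsilon a_l\theta_l+Cb_l.$$

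For large $l$ we have $C_\varepsilon a_l\le1/8$ and $C_\varepsilon(a_l+b_l)\le k\varepsilon$. Thus

$$\|\zeta_{l+1}\|^2\le\big(1-\tfrac k2a_l\big)\|\zeta_l\|^2-\tfrac18\sigma_l+5k\varepsilon a_l+Cb_l.\tag{3.6}$$

Lemma 3.1 gives $\limsup\|\zeta_l\|^2\le10\varepsilon$, so $\zeta_l\to0$. Then (3.6) gives $\sigma_l\to0$, and (3.4) gives $z_{n,j}\to0$. □

We now drop the assumption $F\ne\emptyset$. Call the parameters *balanced* if the following two conditions hold.

- **(B1)** For every $j$, the following limits exist:
$$\beta_{n,j}\to\bar\beta_j\in(0,\infty),\qquad\gamma_n\to\bar\gamma,\qquad\gamma_{n,j}/\gamma_n\to\lambda_j>0,\qquad\alpha_{n,j}/\alpha_n\to\mu_j.$$
- **(B2)** With $\tau_{n,j}=\gamma_{n,j}\beta_{n,j}/(\lambda_j\bar\beta_j)$, we have $\ell_n:=\max_{i,j}|\tau_{n,i}-\tau_{n,j}|\prec\alpha_n$.

Condition (B1) implies (C2), $\bar\gamma\lambda_j\le1$ and $\sum\lambda_j=\sum\mu_j=k$. If the steps of each sweep share their parameters, then $\lambda_j=\mu_j=1$ and $\ell_n=0$. Put

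$$\Delta_n=\sum_j\big(|\beta_{n,j}-\bar\beta_j|^2+|\gamma_{n,j}-\bar\gamma\lambda_j|^2\big).$$

For $x\in H$, define $q_0(x)=x$ and

$$r_j(x)=R^{A_j}_{\bar\beta_j}q_{j-1}(x),\qquad q_j(x)=q_{j-1}(x)-\bar\gamma\lambda_jr_j(x),\qquad G(x)=\sum_j\lambda_jr_j(x).$$

The set of *generalized solutions* is $S=G^{-1}(0)$. If $\bar\gamma>0$, it is the fixed point set of the limiting sweep $q_k$. If $\bar\gamma=0$, it is the zero set of $\sum_j\lambda_jR^{A_j}_{\bar\beta_j}$. In the latter case, for $A_j=N_{K_j}$, it is the set of minimizers of $\sum_j\lambda_j\operatorname{dist}(\cdot,K_j)^2$.

**Lemma 3.3.** *Assume (B1).*

(a) *$I-tG$ is nonexpansive for $0\le t\le\bar\gamma+1/k$.*

(b) *If $S\neq\emptyset$, there are vectors $v_j$ with $r_j=\bar\beta_jv_j$ on $S$ and $\sum_j\lambda_j\bar\beta_jv_j=0$. Put*

$$d_j=-\bar\gamma\sum_{i\le j}\lambda_i\bar\beta_iv_i,\qquad c_j=d_{j-1}-\bar\beta_jv_j,\qquad\tilde A_jx=A_j(x+c_j)-v_j,\tag{3.7}$$

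*so that $d_0=d_k=0$. Then $q_j(x)=x+d_j$ on $S$, and $S=\bigcap_j\tilde A_j^{-1}(0)$.*

(c) *If $F\neq\emptyset$, then $S=F$ and all $v_j,d_j$ vanish.*

(d) *If $(x_n)$ is bounded and $\alpha_n,E_n\to0$, then $x_{n,j}-q_j(x_n)\to0$ and $R^{A_j}_{\beta_{n,j}}x_{n,j-1}-r_j(x_n)\to0$.*

*Proof.* Let $\rho_j=r_j(x)-r_j(y)$. We have $x-y=q_{j-1}(x)-q_{j-1}(y)+\bar\gamma\sum_{i<j}\lambda_i\rho_i$. Lemma 2.1(a) therefore gives

$$\begin{aligned}\langle Gx-Gy,x-y\rangle&\ge\sum_j\lambda_j\|\rho_j\|^2+\bar\gamma\sum_{i<j}\lambda_i\lambda_j\langle\rho_i,\rho_j\rangle\\&\ge\frac12\sum_j\lambda_j\|\rho_j\|^2+\frac{\bar\gamma}2\|Gx-Gy\|^2.\end{aligned}$$

Together with $\|Gx-Gy\|^2\le k\sum_j\lambda_j\|\rho_j\|^2$, this proves (a). It also shows that each $r_j$ is constant on $S$.

By Lemma 2.1(a), $0\in\tilde A_jx$ is equivalent to $R^{A_j}_{\bar\beta_j}(x+d_{j-1})=\bar\beta_jv_j$. Induction on $j$ shows that these relations hold for all $j$ exactly when $r_j(x)=\bar\beta_jv_j$ for all $j$. This proves (b).

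All $r_j$ vanish on $F$, so (c) follows from (b). Part (d) follows by induction on $j$ from (1.2) and Lemma 2.1(a),(b). □

The next theorem is our main convergence result.

**Theorem 3.4.** *Let $A_1,\dots,A_k$ be arbitrary maximal monotone operators, and let $(x_{n,j})$ be generated by (1.2) with balanced parameters. Assume that $\sum\alpha_n=\infty$, $E_n\prec\alpha_n$ and*

$$\gamma_n\Delta_n\prec\alpha_n\prec\gamma_n.\tag{3.8}$$

*Then $(x_n)$ is bounded if and only if $S\ne\emptyset$. In that case, for every $j$,*

$$x_{n,j}\to P_S(u-\bar d)+d_j\quad\text{strongly},\qquad\text{where }\ \bar d=\frac1k\sum_j\mu_jd_{j-1}.$$

The point $P_S(u-\bar d)$ minimizes $\sum_j\mu_j\|q_{j-1}(x)-u\|^2$ over $S$, so the limit is the cycle nearest to $u$ in this sense. If $\bar\gamma=0$ or $F\neq\emptyset$, the whole sequence converges to $P_Su$.

*Proof.* Suppose $S\neq\emptyset$. Define shifts by $s_{n,0}=0$ and

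$$s_{n,j}=s_{n,j-1}+\alpha_{n,j}(\bar d-s_{n,j-1})-\gamma_{n,j}\beta_{n,j}v_j.$$

Comparison with (3.7) gives

$$\|s_{n,j}-d_j\|\le C\big(\alpha_n+\sqrt{\Delta_n}\big)\to0.\tag{3.9}$$

Moreover,

$$s_{n,k}=\sum_j\alpha_{n,j}(\bar d-s_{n,j-1})-\sum_j\tau_{n,j}\lambda_j\bar\beta_jv_j.$$

The first sum is $o(\alpha_n)$, by (3.9) and the definition of $\bar d$. The second is $O(\ell_n)$, because $\sum_j\lambda_j\bar\beta_jv_j=0$. Hence $\|s_{n,k}\|\prec\alpha_n$.

Put $z_{n,j}=x_{n,j}-s_{n,j}$ for $0\le j<k$, and $z_{n,k}=x_{n,k}=z_{n+1,0}$. Lemma 2.1(a) gives the identity

$$R^{A_j}_\beta x=\beta v_j+R^{\tilde A_j}_\beta(x-c_j-\beta v_j).$$

Substituting it in (1.2), we see that $(z_{n,j})$ satisfies (3.1) for the operators $\tilde A_j$ and the anchor $u-\bar d$. The error $e_{n,k}$ is replaced by $e_{n,k}+s_{n,k}$, and

$$w_{n,j}=s_{n,j-1}-d_{j-1}+(\bar\beta_j-\beta_{n,j})v_j.$$

By (3.8) and (3.9),

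$$\gamma_n\sum_j\|w_{n,j}\|^2\le C(\alpha_n^2+\gamma_n\Delta_n)\prec\alpha_n.$$

The operators $\tilde A_j$ have common zero set $S$. Theorem 3.2 gives $z_{n,j}\to P_S(u-\bar d)$, and (3.9) yields the asserted limits.

Conversely, suppose that $(x_n)$ is bounded and $S=\emptyset$. Put $T_n=I-\gamma_nG$, which is nonexpansive for large $n$. By Lemma 3.3(d),

$$x_{n+1}=T_nx_n+f_n,\qquad\|f_n\|\le o(\gamma_n)+C(\alpha_n+E_n)\prec\gamma_n.$$

Let $M=\sup\|T_nx_n\|$, and let $B$ be the closed ball of radius $M+1$ about the origin. By Lemma 2.2, $P_B(I-G/k)$ has a fixed point $y\in B$. Since $Gy\ne0$, we have $\|y\|=M+1$ and $Gy=-ty$ for some $t>0$. Thus $T_ny=y+t\gamma_ny$ and $\langle y,y-T_nx_n\rangle\ge1$. For large $n$ it follows that

$$\|x_n-y\|^2\ge\|T_nx_n-T_ny\|^2\ge\|T_nx_n-y\|^2+2t\gamma_n.$$

Hence $\|x_{n+1}-y\|^2\le\|x_n-y\|^2-2t\gamma_n+C\|f_n\|$. This is impossible, because $\|f_n\|\prec\gamma_n$ and $\sum\gamma_n=\infty$. □

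We next show that neither half of (3.8) can be weakened, even if we ask only for convergence to some generalized solution.

**Theorem 3.5.** *Let $k\ge3$, let the parameters be balanced with $\sum\alpha_n=\infty$, and let $e_{n,j}=0$. The following are equivalent.*

(i) *Condition (3.8) holds.*

(ii) *For every $H$, all maximal monotone $A_1,\dots,A_k$ with $S\neq\emptyset$, and all $u,x_0$, the sequence $(x_n)$ converges strongly to $P_S(u-\bar d)$.*

(iii) *For all maximal monotone $A_1,\dots,A_k$ on $\mathbb R^3$ with bounded domains and $S\ne\emptyset$, and all $u,x_0$, the sequence $(x_n)$ converges to a point of $S$.*

*Proof.* Theorem 3.4 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Assume (iii).

*Step 1: $\alpha_n\prec\gamma_n$.* Take $A_j=I+N_B$, where $B$ is the closed unit ball, and take $\|u\|=1$, $x_0=0$. Then $S=\{0\}$ and $x_{n,j}=t_{n,j}u$, where

$$t_{n,j}=\alpha_{n,j}+\Big(\delta_{n,j}+\frac{\gamma_{n,j}}{1+\beta_{n,j}}\Big)t_{n,j-1}\in[0,1].$$

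We have $t_{n,k}\to0$ and $t_{n,j-1}\le(1+\beta_{n,j})t_{n,j}$, so all $t_{n,j}\to0$. Also,

$$\alpha_{n,j}(1-t_{n,j-1})\le t_{n,j}-t_{n,j-1}+\gamma_{n,j}t_{n,j-1}.$$

Summing over consecutive sweeps proves $\alpha_n\prec\gamma_n$. In particular, $\alpha_n\to0$.

*Step 2: a family of problems.* Choose a smooth $\psi:\mathbb R^2\to[0,\infty)$ supported in $\{1/4\le|y|\le2\}$, with $\|D^2\psi\|\le1/8$ and $\psi_0:=\min_{1/2\le|y|\le1}\psi(y)>0$. For $\omega$ in the Cantor space $\Omega=\{0,1\}^{\mathbb N}$, put

$$\phi(y)=\phi_\omega(y)=\sum_{i\ge0}\omega_i4^{-i}\psi(2^iy).$$

At most four of the supports contain any given point. Hence $\phi$ is $C^1$, its gradient is $\frac12$-Lipschitz, and $\phi(0)=0$, $\nabla\phi(0)=0$. If $\omega$ is eventually $0$, then $\phi$ vanishes near the origin. If $\omega$ is eventually $1$, then $\phi(y)\ge\psi_0|y|^2$ near the origin.

On $Q=\{(y,h)\in\mathbb R^2\times\mathbb R:|y|\le1,\ |h|\le1\}$, define

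$$T(y,h)=\big(y+h\nabla\phi(y),\,-\phi(y)\big).$$

A direct expansion gives

$$\begin{aligned}\langle T(y,h)-T(y',h'),(y-y',h-h')\rangle={}&|y-y'|^2+h\big[\phi(y')-\phi(y)-\langle\nabla\phi(y),y'-y\rangle\big]\\&+h'\big[\phi(y)-\phi(y')-\langle\nabla\phi(y'),y-y'\rangle\big].\end{aligned}$$

Each bracket has absolute value at most $|y-y'|^2/4$, so the right side is at least $|y-y'|^2/2$. By Lemma 2.3, $T+N_Q$ is maximal monotone. It vanishes on $\{0\}\times[-1,1]$, and the last inequality shows that it has no other zeros.

Define $v_j\in\mathbb R^2\times\{0\}$ by

$$\lambda_j\bar\beta_jv_j=\big(\cos(2\pi j/k),\,\sin(2\pi j/k),\,0\big).$$

These $k$ vectors have sum zero, and $v_j,v_{j+1}$ are linearly independent because $k\ge3$. With $d_j,c_j$ as in (3.7), set

$$A_jx=(T+N_Q)(x-c_j)+v_j,\qquad u=x_0=0.$$

Induction on $j$ gives $r_j=\bar\beta_jv_j$ on $\{0\}\times[-1,1]$. Lemma 3.3(b) then gives $S=\{0\}\times[-1,1]$. By (iii), $x_n\to(0,L(\omega))$ for some number $L(\omega)$.

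The map $T$ depends continuously on $\omega$ in the uniform norm. By monotonicity, a uniform change of size $\varepsilon$ in $T$ changes $J^{A_j}_\beta$ by at most $\beta\varepsilon$. So each $x_n$ is continuous in $\omega$, and Lemma 2.4 applies to $L$.

Let $h_{n,j}$ be the last coordinate of $x_{n,j}$, put $h_n=h_{n,0}$, and write

$$J^{A_j}_{\beta_{n,j}}x_{n,j-1}=c_j+(y_{n,j},\hat h_{n,j}).$$

By Lemma 3.3(d), $(y_{n,j},\hat h_{n,j})\to(0,L(\omega))$. By induction, $0\le h_{n,j}\le1$ and

$$\hat h_{n,j}=\min\{1,\,h_{n,j-1}+\beta_{n,j}\phi(y_{n,j})\},\qquad h_{n,j}=\delta_{n,j}h_{n,j-1}+\gamma_{n,j}\hat h_{n,j}.\tag{3.10}$$

If $\omega$ is eventually $0$, then $h_{n+1}\le(1-\alpha_n)h_n$ for large $n$, and so $L(\omega)=0$.

*Step 3: the drift bounds $\gamma_n\Delta_n$.* Let $\omega$ be eventually $1$, and suppose $L=L(\omega)<1$. The constants below do not depend on $\omega$, although the index from which the estimates hold may. Put $Y_n=\sum_j|y_{n,j}|^2$. For large $n$, the points $(y_{n,j},\hat h_{n,j})$ are interior to $Q$, and (3.10) gives

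$$h_{n+1}-h_n\ge\kappa^2\psi_0\gamma_nY_n-k(L+o(1))\alpha_n.\tag{3.11}$$

In the first two coordinates, the resolvent equation and (1.2) give

$$\begin{aligned}x_{n,j-1}&=c_j+\beta_{n,j}v_j+O(|y_{n,j}|),\\x_{n,j}&=c_j+(1-\gamma_{n,j})\beta_{n,j}v_j+O(|y_{n,j}|+\alpha_n).\end{aligned}$$

For $1\le j<k$, compare the two resulting expressions for $x_{n,j}$ and subtract the identity

$$c_{j+1}+\bar\beta_{j+1}v_{j+1}=c_j+(1-\bar\gamma\lambda_j)\bar\beta_jv_j.$$

Put $\xi_n=\sqrt{Y_n}+\alpha_n+\ell_n$. Since $v_j,v_{j+1}$ are independent, we obtain

$$\beta_{n,j+1}-\bar\beta_{j+1}=O(\xi_n),\qquad(1-\gamma_{n,j})\beta_{n,j}-(1-\bar\gamma\lambda_j)\bar\beta_j=O(\xi_n)\qquad(1\le j<k).$$

The first estimate with $j=1$ and the second with $j=2$ give $\tau_{n,2}-\bar\gamma=O(\xi_n)$. By the definition of $\ell_n$, the same holds for every $\tau_{n,j}$. The second estimate with $j=1$ now gives $\beta_{n,1}-\bar\beta_1=O(\xi_n)$. Finally, $\gamma_{n,j}=\lambda_j\bar\beta_j\tau_{n,j}/\beta_{n,j}$. Consequently

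$$\Delta_n\le C(Y_n+\alpha_n^2+\ell_n^2).$$

Combine this with (3.11) and sum. Since $(h_n)$ converges and $\alpha_n^2+\ell_n^2\prec\alpha_n$, there is $C_0>0$, independent of $\omega$, such that for every $\varepsilon>0$ and all sufficiently large $m\le n$,

$$\sum_{i=m}^n\gamma_i\Delta_i\le(C_0L+\varepsilon)\Big(1+\sum_{i=m}^n\alpha_i\Big).\tag{3.12}$$

Suppose that $\gamma_n\Delta_n\prec\alpha_n$ fails. Then the inequality in (1.4) fails for some $\varepsilon_0>0$ on arbitrarily late intervals. By (3.12), $L(\omega)\ge\min\{1,\varepsilon_0/C_0\}$ whenever $\omega$ is eventually $1$. But $L(\omega)=0$ whenever $\omega$ is eventually $0$. Both sets of sequences are dense in $\Omega$, which contradicts Lemma 2.4. □

**Remark.** Let $k\ge3$, and let the steps of each sweep share their parameters, with $\alpha_n\asymp n^{-a}$ and $0<a\le1$.

- If $\beta_n$ is constant and $\gamma_n\to0$, condition (3.8) reads $\gamma_n^3\prec\alpha_n\prec\gamma_n$. For $\gamma_n\asymp n^{-g}$ with $g>0$, the statements of Theorem 3.5 hold exactly when $g<a<3g$.
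- If $\gamma_n$ is constant and $\beta_n=1+n^{-s}$ with $s>0$, they hold exactly when $2s>a$. So even monotone convergence of $(\beta_n)$ is not enough when $F=\emptyset$.

**Remark.** Condition (B2) cannot be omitted from Theorem 3.4. On $\mathbb R$, take the constant operators $A_i=1/(\lambda_i\bar\beta_i)$ and $A_j=-1/(\lambda_j\bar\beta_j)$, the others being zero, and take no errors. Then $S=\mathbb R$, and the conclusion of Theorem 3.4 implies

$$\tau_{n,i}-\tau_{n,j}=x_n-x_{n+1}+o(\alpha_n).$$

Summation shows that, under (B1), condition (B2) is necessary whenever each of these differences eventually has constant sign.

Under the hypotheses of [16], convergence of the parameters need not be assumed in advance.

**Theorem 3.6.** *Let $k\ge3$ and $e_{n,j}=0$. Suppose that $(\alpha_{n,j},\beta_{n,j},\gamma_{n,j})=(\alpha_n,\beta_n,\gamma_n)$ for all $j$, and that (1.3) holds. Then $(x_n)$ converges strongly for every $H$, all maximal monotone $A_1,\dots,A_k$ with bounded domains, and all $u,x_0$, if and only if there are real numbers $\bar\beta,\bar\gamma$ with*

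$$|\beta_n-\bar\beta|^2+|\gamma_n-\bar\gamma|^2\prec\alpha_n.\tag{3.13}$$

*Proof.* Under (3.13), the parameters are balanced and satisfy (3.8). The iterates lie in the convex hull of $u$, $x_0$ and the domains. They are therefore bounded, and Theorem 3.4 applies.

Conversely, assume convergence in all such problems. On $\mathbb R$, take $u=x_0=0$, $A_1=N_{\{1\}}$ and $A_j=N_{\{0\}}$ for $j\ge2$. With $t_n=1-\gamma_n$,

$$x_{n+1}=t_n^{k-1}(t_nx_n+1-t_n)+o(1).$$

Every cluster value $t\in[0,1)$ of $(t_n)$ therefore satisfies

$$\lim x_n=\frac{t^{k-1}}{1+t+\dots+t^{k-1}}.$$

The right side is strictly increasing in $t$, so $\gamma_n\to\bar\gamma>0$. The operators $A_1=I-1+N_{[0,1]}$ and $A_j=I+N_{[0,1]}$ for $j\geq2$ give the same recursion with $t_n=1-\gamma_n\beta_n/(1+\beta_n)$. Hence $\beta_n\to\bar\beta\in(0,\infty]$.

If $\bar\beta<\infty$, the parameters are balanced. By Lemma 3.3(d), the limit of $(x_n)$ is always a fixed point of $q_k$, and so lies in $S$. Theorem 3.5 then gives (3.13).

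It remains to exclude $\bar\beta=\infty$. Let $K=[0,1]\times[-1,1]$ and $\Sigma=\{1\}\times[-1,1]$. Let $X$ be the set of nonnegative convex $1$-Lipschitz functions on $K$ that vanish on $\{0\}\times[-1,1]$. It is complete in the uniform norm. For $f\in X$, extended by $+\infty$ outside $K$, take $A_1=\partial f$, $A_j=N_\Sigma$ for $j\ge2$, and $u=x_0=0$. The iterates stay in $K$. They depend continuously on $f$, since strong convexity of the proximal problem gives

$$\|J^{\partial f}_\beta x-J^{\partial g}_\beta x\|^2\le2\beta\|f-g\|_\infty.$$

Write $\lim x_n=x=(y,L(f))$ and $Z=f^{-1}(0)$, and suppose $Z\cap\Sigma=\emptyset$. By Lemma 2.1(d), $J^{A_1}_{\beta_n}x_n\to P_Zx=:(y',h')$, where $y'<1$. Passing to the limit in one sweep, with $t=1-\bar\gamma$, gives

$$h'=L(f),\qquad(1-t^k)(y-y')=(1-t^{k-1})(1-y')>0.$$

Thus $x-P_Zx$ is a positive multiple of $(1,0)$, and $P_Zx$ maximizes the first coordinate over $Z$.

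Now take any $f\in X$ and $0<\varepsilon<1/2$, and put

$$g_\pm(y,h)=\max\big\{0,\ f(y,h)-2\varepsilon,\ \varepsilon\big(y-\varepsilon(1\pm h)\big)\big\}.$$

Then $g_\pm\in X$ and $\|g_\pm-f\|_\infty\le2\varepsilon$. Since $f(y,h)\le y$, the zero set of $g_\pm$ is $\{(y,h)\in K:y\le\varepsilon(1\pm h)\}$. The preceding paragraph gives $L(g_\pm)=\pm1$. So both $\{L=1\}$ and $\{L=-1\}$ are dense in $X$, which contradicts Lemma 2.4. □

Finally, Theorem 3.4 of [16] deduces $F\ne\emptyset$ from weak convergence under the additional assumptions $\beta_{n,j}\to\infty$ and $\gamma_{n,j}\to1$. Neither is needed.

**Theorem 3.7.** *Assume (1.3) and $E_n\prec\alpha_n$. Then $F\neq\emptyset$ if and only if the $k$ sequences $(x_{n,j})_n$ converge weakly to one and the same point.*

*Proof.* One direction is contained in Theorem 3.2. Suppose $x_{n,j}\rightharpoonup z$ for all $j$. Put $\rho_{n,j}=R^{A_j}_{\beta_{n,j}}x_{n,j-1}$ and $y_{n,j}=x_{n,j-1}-\rho_{n,j}$. By (1.2), $x_{n,j}-x_{n,j-1}+\gamma_{n,j}\rho_{n,j}\to0$. Hence $\rho_{n,j}\rightharpoonup0$, $y_{n,j}\rightharpoonup z$, and

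$$\|x_{n,j}\|^2\le\|x_{n,j-1}\|^2-2\gamma_{n,j}\langle\rho_{n,j},y_{n,j}\rangle+o(1).\tag{3.14}$$

For $b\in A_ja$, monotonicity gives

$$\langle\rho_{n,j},y_{n,j}\rangle\ge\langle\rho_{n,j},a\rangle+\beta_{n,j}\langle b,y_{n,j}-a\rangle.$$

If $0\in A_jz$, the choice $(a,b)=(z,0)$ shows that the left side has nonnegative lower limit. If $0\notin A_jz$, maximality provides $(a,b)$ with $\langle b,z-a\rangle>0$, and the lower limit is positive. So if $z\notin F$, then by (3.14) the quantity $\|x_n\|^2$ eventually decreases by a fixed positive amount in each sweep. This is impossible. □

## 4. Conclusions

For balanced parameters with nonsummable anchor weights and errors satisfying (C3), the assumption of a common zero can be replaced by the condition $\gamma_n\Delta_n\prec\alpha_n\prec\gamma_n$. The algorithm then converges strongly whenever a generalized solution exists, and is unbounded otherwise. For three or more operators the condition is exact within this class of parameters. We have not determined the exact condition for two operators, or for schedules that violate (B2) through differences of oscillating sign. The case $\beta_{n,j}\to0$ is also not treated here.

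## References

1. J.-B. Baillon, P.L. Combettes, and R. Cominetti, *Asymptotic behavior of compositions of under-relaxed nonexpansive operators*, J. Dyn. Games, 1 (2014), pp. 331-346.
2. H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.
3. H.H. Bauschke, P.L. Combettes, and S. Reich, *The asymptotic behavior of the composition of two resolvents*, Nonlinear Anal., 60 (2005), pp. 283-301.
4. H.H. Bauschke, W.L. Hare, and W.M. Moursi, *Generalized solutions for the sum of two maximally monotone operators*, SIAM J. Control Optim., 52 (2014), pp. 1034-1047.
5. O.A. Boikanyo and G. Moroşanu, *A contraction proximal point algorithm with two monotone operators*, Nonlinear Anal., 75 (2012), pp. 5686-5692.
6. L.M. Bregman, *The method of successive projection for finding a common point of convex sets*, Sov. Math. Dokl., 6 (1965), pp. 688-692.
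7. Y. Censor and M. Zaknoon, *Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review*, arXiv:1802.07529 (2018).
8. P.L. Combettes, *Inconsistent signal feasibility problems: least-squares solutions in a product space*, IEEE Trans. Signal Process., 42 (1994), pp. 2955-2966.
9. R. Cominetti, V. Roshchina, and A. Williamson, *A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections*, Optimization, 68 (2019), pp. 3-12.
10. A.R. De Pierro, *From parallel to sequential projection methods and vice versa in convex feasibility: results and conjectures*, Stud. Comput. Math., 8, North-Holland, Amsterdam, 2001, pp. 187-201.
11. B. Dinis and P. Pinto, *Effective metastability for a method of alternating resolvents*, Fixed Point Theory, 25 (2024), pp. 61-98.
12. L.G. Gubin, B.T. Polyak, and E.V. Raik, *The method of projections for finding the common point of convex sets*, USSR Comput. Math. Math. Phys., 7 (1967), pp. 1-24.
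13. K. Mishchenko, A. Khaled, and P. Richtárik, *Random reshuffling: simple analysis with vast improvements*, Adv. Neural Inf. Process. Syst., 33 (2020).
14. A.S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.
15. R.T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc., 149 (1970), pp. 75-88.
16. M. Tahernia, S. Moradi, and S. Jafari, *A proximal point algorithm for finding a common zero of a finite family of maximal monotone operators*, Sahand Commun. Math. Anal., 16 (2019), pp. 1-15.
17. F. Wang and H. Cui, *On the contraction-proximal point algorithms with multi-parameters*, J. Glob. Optim., 54 (2012), pp. 485-491.
18. R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math., 58 (1992), pp. 486-491.
19. H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., 66 (2002), pp. 240-256.
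20. H.K. Xu, *A regularization method for the proximal point algorithm*, J. Glob. Optim., 36 (2006), pp. 115-125.
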